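\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ord}{\mathrm{ordered}}
\newcommand{\unord}{\mathrm{unordered}}

\title{Short Proofs for Searching in Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the gap, found by Br\^anzei, Paparas, and Recker, between the expected randomized and distributional query complexity of unordered search. An algorithm has $k$ rounds in which to query a target hidden among $n$ locations, and must succeed with probability at least $p$. The optimal expected number of queries is
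\begin{itemize}
\item $np\,\frac{k+1}{2k}+O(1)$ for randomized algorithms on a worst case input, and
\item $np\bigl(1-\frac{k-1}{2k}\,p\bigr)+O(1)$ for deterministic algorithms on a worst case distribution.
\end{itemize}
We derive both statements, for all $n,k,p$ and with smaller error terms, from a single identity.

We also reprove their upper and lower bounds for ordered search. The lower bound, whose proof used thirteen auxiliary lemmas, becomes a short induction with one application of the AM--GM inequality. It improves from $p(kn^{1/k}-2k)$ to $p(kn^{1/k}-k-1)$.
\end{abstract}

\section{Introduction}

We revisit two ways of measuring the expected cost of a search that is allowed to fail. In the \emph{randomized} setting, the algorithm tosses coins and must succeed with probability at least $p$ on each input. In the \emph{distributional} setting, the algorithm is deterministic, knows the distribution of the input, and must succeed with probability at least $p$ over that distribution. For algorithms that never err, Yao's principle~\cite{Yao77} says that the two measures agree.

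Br\^anzei, Paparas, and Recker~\cite{BPR} showed that they can be far apart when $p<1$. Their main result determines both measures for unordered search in $k$ rounds up to an additive constant. In the fully adaptive case the ratio tends to $2-p$. They contrasted this with ordered search, where for fixed $k$ both measures are $pkn^{1/k}+O(1)$.

The algorithms behind these results are simple, but the analysis in~\cite{BPR} is long. For unordered search it consists of two inductions on the number of rounds and three technical lemmas. For ordered search, the lower bound uses a telescoping decomposition of the algorithm, followed by thirteen lemmas on polynomial and exponential inequalities. We give self-contained proofs that avoid these steps.

\paragraph{Ideas of the proofs.}
A deterministic algorithm for unordered search is a list of batches of queries. Its average cost is a quadratic function of its success probability, plus a multiple of the variance of the batch sizes. The two upper bounds and the two lower bounds can all be read off from this identity.

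In ordered search, the difficulty is that $m$ queries create $m+1$ blocks, so one block is not paid for. We handle this in two steps. First, the induction hypothesis is written in terms of $n+1$ rather than $n$, in a form that holds with equality for perfectly balanced search trees. Second, in some block the algorithm succeeds no more often than it does overall. Treating that block as the unpaid one costs exactly what the hypothesis allows.

\subsection{Our results}

\paragraph{Notation.}
The input is a \emph{target} $z\in[n]=\{1,\dots,n\}$, or equivalently a bit vector with a single $1$. In each of at most $k$ rounds, the algorithm queries a set of locations and then receives all the answers. Its \emph{cost} is the total number of queries. As in~\cite{BPR}, only a queried location may be returned, so we say that the algorithm \emph{succeeds} if it queries $z$. A randomized algorithm is a distribution over deterministic ones. For $p\in[0,1]$:
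\begin{itemize}
\item $\R_{1-p}$ is the least expected cost on a worst case target, among randomized algorithms that succeed with probability at least $p$ on every target.
\item $\D_{1-p}$ is the supremum, over distributions $\Psi$ on $[n]$, of the least expected cost under $\Psi$ of a deterministic algorithm that succeeds with probability at least $p$ under $\Psi$.
\end{itemize}
We assume that algorithms stop once they succeed and never query a location ruled out in earlier rounds. This loses nothing, since the omitted answers are already known.

\begin{observation}\label{obs}
Suppose that, under the uniform distribution, the expected cost of every deterministic $k$-round algorithm is at least $\lambda$ times its success probability. Then $\R_{1-p}\ge\lambda p$ and $\D_{1-p}\ge\lambda p$.
\end{observation}
\begin{proof}
We may assume $\lambda>0$, and then the second claim is immediate. For the first, average over the coins, and note that the worst target costs at least as much as a uniform one.
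\end{proof}

\subsubsection{Unordered Search}

\begin{definition}[Unordered search]
In the problem $\unord_{n,k}$ there are $n$ locations and $k$ rounds, and a query at $i$ reveals whether $z=i$.
\end{definition}

The next two theorems are the main result of~\cite[Theorems 1 and 2]{BPR}.\footnote{Theorem numbers refer to the revised version of~\cite{BPR}. The additive terms in the two upper bounds there are $p+p/n$ and $1+p+2/n$. The results of that paper on sorting and cake cutting are independent of those on search, and we do not discuss them.}

\begin{theorem}[Unordered search, randomized complexity]\label{thm:rand}
For all integers $k,n\ge1$ and all $p\in[0,1]$,
\[
np\,\frac{k+1}{2k}\;\le\;\R_{1-p}(\unord_{n,k})\;\le\;np\,\frac{k+1}{2k}+\frac p2\,.
\]
\end{theorem}

\begin{theorem}[Unordered search, distributional complexity]\label{thm:dist}
For all integers $k,n\ge1$ and all $p\in[0,1]$,
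\[
np\Bigl(1-\frac{k-1}{2k}\,p\Bigr)\;\le\;\D_{1-p}(\unord_{n,k})\;\le\;np\Bigl(1-\frac{k-1}{2k}\,p\Bigr)+1+\frac p2+\frac1{2n}\,.
\]
The supremum defining $\D_{1-p}(\unord_{n,k})$ is attained by the uniform distribution.
\end{theorem}

Dividing and subtracting these estimates gives the gap.

\begin{corollary}[Multiplicative and additive gap]
Fix $p\in(0,1)$. As $n\to\infty$, uniformly in $k$, the complexities of $\unord_{n,k}$ satisfy
\[
\frac{\D_{1-p}}{\R_{1-p}}=1+\frac{(k-1)(1-p)}{k+1}+o(1)
\qquad\text{and}\qquad
\D_{1-p}-\R_{1-p}=np(1-p)\,\frac{k-1}{2k}+O(1).
\]
In the fully adaptive case $k=n$, the ratio tends to $2-p$ and the difference is linear in $n$.
\end{corollary}

\subsubsection{Ordered Search}

\begin{definition}[Ordered search]
In the problem $\ord_{n,k}$ there are $n$ locations and $k$ rounds, and a query at $i$ reveals whether $z<i$, $z=i$, or $z>i$.
\end{definition}

\begin{theorem}[Ordered search]\label{thm:ord}
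Let $k,n\ge1$ be integers, $p\in[0,1]$, and $t=n^{1/k}$. Then
\begin{align*}
p(kt-k-1)\;&\le\;\R_{1-p}(\ord_{n,k})\;\le\;pkt,\\
p(kt-k-1)\;&\le\;\D_{1-p}(\ord_{n,k})\;\le\;\lceil pt\rceil+p(k-1)t+1.
\end{align*}
For one round, $np=\R_{1-p}(\ord_{n,1})\le\D_{1-p}(\ord_{n,1})\le\lceil np\rceil$. All the lower bounds hold already under the uniform distribution.
\end{theorem}

In particular, both complexities lie between $pkt-2pk$ and $k\lceil pt\rceil+2$, which are the bounds of~\cite[Theorem 3]{BPR}. As in that paper, the uniform distribution is the hardest one up to the difference between the upper and lower bounds.\footnote{It need not be exactly the hardest. For $n=3$, $k=2$, $p=1$, the optimal cost is $5/3$ under the uniform distribution and $9/5$ under $(2/5,1/5,2/5)$.}

The statement in~\cite{BPR} is written as one chain, with $\R_{1-p}\le\D_{1-p}$ in the middle. That comparison is not proved there, but is attributed to~\cite{Ver98} as a general fact. We do not use it, since we bound each complexity from both sides, and we do not reprove it for $k\ge2$. Remark~\ref{rem:shift} proves it up to one query.

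\subsection{Related work}

\paragraph{Parallel complexity.}
Apart from rounding choices, the algorithms below are those of~\cite{BPR}. This includes the all-or-nothing randomization and the idea of searching an arc of a circle. We find the arc by taking a shortest one, in place of their continuity argument. Our ordered search lower bound, like theirs, starts by conditioning on the first round.

The AM--GM inequality is a standard tool in inductions on rounds; see the sorting lower bounds of Alon, Azar, and Vishkin~\cite{AAV86} and of~\cite{BPR}. Counting $n+1$ gaps instead of $n$ keys is familiar from the path lengths of search trees~\cite[Section 6.2.1]{Knu98}. Br\^anzei, Panageas, and Paparas~\cite{BPP26} use induction to prove a related $\Omega(kn^{1/k}-k)$ bound for local search on connected graphs.

\paragraph{Randomized complexity.}
Vereshchagin~\cite{Ver98} proved a minimax theorem for expected cost with bounded error, which loses constant factors. Ben-David, Blais, G\"o\"os, and Maystre~\cite{BBGM22} showed that the analogous statement fails for error close to $1/2$. The fully adaptive case of the lower bound in Theorem~\ref{thm:rand} also appears in~\cite[Lemma 4.4]{Dor26}.

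\paragraph{Paging.}
Unordered search with $p=1$ and a known distribution is the problem of paging a mobile user under a delay constraint. It was studied by Rose and Yates~\cite{RY95}, and polling locations in order of decreasing probability is classical in that setting. The algebra in Lemma~\ref{lem:identity} is the usual count of edges in a complete multipartite graph, as in Tur\'an's theorem.

\section{Ordered search}

This section proves Theorem~\ref{thm:ord}. The upper bounds are Propositions~\ref{prop:ordR} and~\ref{prop:ordD}, and the lower bounds follow from Proposition~\ref{prop:ordLB}.

A set of $m$ queries splits the other locations of an interval into $m+1$ possibly empty runs, called \emph{blocks}. If the target is not hit, the answers reveal its block and nothing more.

\subsection{A deterministic algorithm for a worst case input}

\begin{proposition}\label{prop:full}
Let $t\ge1$ be real and $r\ge1$ an integer. A target known to lie in an interval of at most $t^r$ locations can be found deterministically in $r$ rounds with at most $rt$ queries.
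\end{proposition}
\begin{proof}
Query every $h$-th location, where $h=\lceil t^{r-1}\rceil$. This takes at most $t^r/h\le t$ queries and leaves blocks of size at most $h-1<t^{r-1}$. If $r=1$, the blocks are empty. Otherwise, unless the target was hit, recurse on its block.
\end{proof}

\subsection{A randomized algorithm for a worst case input}

\begin{proposition}\label{prop:ordR}
$\R_{1-p}(\ord_{n,k})\le pkn^{1/k}$.
\end{proposition}
\begin{proof}
With probability $p$, apply Proposition~\ref{prop:full} with $t=n^{1/k}$ and $r=k$. Otherwise make no queries.
\end{proof}

\subsection{A deterministic algorithm for a given input distribution}

\begin{proposition}\label{prop:ordD}
Let $t=n^{1/k}$. Then $\D_{1-p}(\ord_{n,k})\le\lceil pt\rceil+p(k-1)t+1$. Also, $\D_{1-p}(\ord_{n,1})\le\lceil np\rceil$.
\end{proposition}
\begin{proof}
Assume $p>0$ and fix a distribution $\Psi$. Place $1,\dots,n$ around a circle, and choose an arc of mass at least $p$ with as few locations as possible, say $\ell$. The $n$ rotations of an arc with $\lceil np\rceil$ locations have average mass $\lceil np\rceil/n\ge p$. Hence $\ell\le\lceil np\rceil$, and so $\ell-1<np$. If $k=1$, query the whole arc.

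If $k\ge2$, label the locations of the arc $0,\dots,\ell-1$ in circular order, and let $h=\lceil t^{k-1}\rceil$. In round $1$, query the labels divisible by $h$ and the label $\ell-1$. The number of queries is
\[
\lceil(\ell-1)/h\rceil+1\le\lceil pt\rceil+1.
\]
Both ends of the arc are queried, so each block lies either inside the arc or outside it. A block inside has at most $h-1<t^{k-1}$ locations. If the target is in such a block, find it by Proposition~\ref{prop:full} with at most $(k-1)t$ further queries. Otherwise stop.

Every target in the arc is found, so the success probability is at least $p$. The algorithm continues past round $1$ only if the target has a label in $\{1,\dots,\ell-1\}$. By the minimality of $\ell$, this has probability less than $p$.
\end{proof}

\subsection{Lower bounds for ordered search}

For integers $k\ge1$ and $n\ge0$, define
\[
F_k(n)=k\bigl((n+1)^{1/k}-1\bigr)(n+1)-n .
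\]
Note that $F_k(0)=0$ and $F_1(n)=n^2$.

\begin{proposition}\label{prop:ordLB}
Suppose a deterministic algorithm for $\ord_{n,k}$ succeeds on a fraction $\alpha$ of the $n$ targets. Let $T$ be the sum of its costs over all $n$ targets. Then $T\ge\alpha F_k(n)$.
\end{proposition}
\begin{proof}
We use induction on $k$. Let $m$ be the number of queries in round $1$.

\medskip\noindent\emph{Base case.} If $k=1$, then $m=\alpha n$ and $T=nm=\alpha F_1(n)$.

\medskip\noindent\emph{Induction step.} Let $k\ge2$ and $c=k\bigl((n+1)^{1/k}-1\bigr)$, so that $F_k(n)=cn-(n-c)$. For every integer $b\ge0$, the AM--GM inequality gives
\[
(n+1)+(k-1)(b+1)^{\frac{k}{k-1}}\;\ge\;k(n+1)^{1/k}(b+1).
\]
Subtracting $k(b+1)$ from both sides yields $n+F_{k-1}(b)\ge c(b+1)$, that is,
\begin{equation}\label{eq:tangent}
F_{k-1}(b)\;\ge\;cb-(n-c).
\end{equation}
The case $b=0$ shows that $n-c\ge0$.

Let $b_0,\dots,b_m$ be the sizes of the blocks left by round $1$. Let $\alpha_i$ be the fraction of targets in block $i$ on which the algorithm succeeds, with $\alpha_i=0$ if the block is empty. Then
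\begin{equation}\label{eq:count}
n=m+\sum_{i=0}^m b_i
\qquad\text{and}\qquad
\alpha n=m+\sum_{i=0}^m\alpha_ib_i .
\end{equation}
Thus $\alpha$ is a weighted average of $1,\alpha_0,\dots,\alpha_m$, so the smallest $\alpha_i$ is at most $\alpha$. Each of the other $m$ is at most $1$, and therefore
\begin{equation}\label{eq:extra}
\sum_{i=0}^m\alpha_i\;\le\;m+\alpha .
\end{equation}
Round $1$ contributes $nm$ to $T$. On each nonempty block, the remaining rounds form an algorithm for $\ord_{b_i,k-1}$. Hence
\begin{align*}
T&\ge nm+\sum_i\alpha_iF_{k-1}(b_i) &&\text{by induction}\\
&\ge c\Bigl(m+\sum_i\alpha_ib_i\Bigr)+(n-c)\Bigl(m-\sum_i\alpha_i\Bigr) &&\text{by \eqref{eq:tangent}}\\
&\ge c\,\alpha n-(n-c)\,\alpha\;=\;\alpha F_k(n) &&\text{by \eqref{eq:count} and \eqref{eq:extra}.}\qedhere
\end{align*}
\end{proof}

The expected cost under the uniform distribution is $T/n$, so Observation~\ref{obs} applies with $\lambda=F_k(n)/n$. Since $F_k(n)/n\ge k(n^{1/k}-1)-1$ and $F_1(n)/n=n$, this completes the proof of Theorem~\ref{thm:ord}.

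\begin{remark}
Proposition~\ref{prop:ordLB} is tight when $n+1=d^k$ for an integer $d$. Making $d-1$ equally spaced queries in each round gives $\alpha=1$ and $T=\sum_{j=0}^{k-1}(d-1)(d^k-d^j)=F_k(n)$.
\end{remark}

\begin{remark}\label{rem:shift}
We always have $\R_{1-p}(\ord_{n,k})\le\D_{1-p}(\ord_{n,k})+1$. Choose $r\in[n]$ uniformly, and run an optimal deterministic algorithm for the uniform distribution on the rotated order $r+1,\dots,n,1,\dots,r$. Any fixed target has a uniform position in this order. One extra query at $r$ in round $1$ reveals whether $z\le r$, which suffices to translate all answers to the rotated order.
\end{remark}

\section{Unordered search}

This section proves Theorems~\ref{thm:rand} and~\ref{thm:dist}, which follow from Propositions~\ref{prop:unR}, \ref{prop:unD}, and~\ref{prop:unLB}. Let
\[
g(u)=u\Bigl(1-\frac{k-1}{2k}\,u\Bigr).
\]
Then $g(1)=\frac{k+1}{2k}$, and for $u\in[0,1]$ we have $0\le g'(u)\le1$ and $g(u)\ge u\,g(1)$.

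Until the target is hit, every answer is negative. A deterministic algorithm is therefore a fixed list of disjoint batches, of sizes $a_1,\dots,a_k\ge0$. We call $s=\sum_ja_j$ its \emph{size}, and we call it \emph{balanced} if each $a_j$ is $\lfloor s/k\rfloor$ or $\lceil s/k\rceil$.

\begin{lemma}\label{lem:identity}
Under the uniform distribution, such an algorithm has success probability $s/n$ and expected cost
\begin{equation}\label{eq:identity}
n\,g\Bigl(\frac sn\Bigr)+\frac1{2n}\sum_{j=1}^k\Bigl(a_j-\frac sk\Bigr)^2 .
\end{equation}
If it is balanced, the second term is at most $s/(2n)$.
\end{lemma}
\begin{proof}
The algorithm succeeds on the $s$ targets in its batches. It pays for batch $j$ exactly when the target is in no earlier batch, so its expected cost is
\[
\sum_j a_j\Bigl(1-\frac1n\sum_{i<j}a_i\Bigr)=s-\frac1{2n}\Bigl(s^2-\sum_ja_j^2\Bigr).
\]
Substituting $\sum_ja_j^2=s^2/k+\sum_j(a_j-s/k)^2$ gives \eqref{eq:identity}. In the balanced case,
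$\sum_j(a_j-s/k)^2=\sum_ja_j(a_j-s/k)\le s$.
\end{proof}

\subsection{A randomized algorithm for a worst case input}

\begin{proposition}\label{prop:unR}
$\R_{1-p}(\unord_{n,k})\le np\,g(1)+p/2$.
\end{proposition}
\begin{proof}
With probability $1-p$, make no queries. Otherwise, relabel the locations by a uniformly random permutation and run a balanced algorithm of size $n$. Any fixed target gets a uniform label, so by Lemma~\ref{lem:identity} this run succeeds and has expected cost at most $n\,g(1)+1/2$.
\end{proof}

\subsection{A deterministic algorithm for a given input distribution}

\begin{proposition}\label{prop:unD}
The uniform distribution attains $\D_{1-p}(\unord_{n,k})$, and
\[
\D_{1-p}(\unord_{n,k})\le n\,g(p)+1+\frac p2+\frac1{2n}\,.
\]
\end{proposition}
\begin{proof}
Take any deterministic algorithm and any distribution $\Psi$. Keep the batch sizes, but fill the batches with locations in order of decreasing probability under $\Psi$. For each $m$, the $m$ most likely locations have mass at least $m/n$. So, compared with the original algorithm under the uniform distribution, success is at least as likely and each batch is no more likely to be paid for. This proves the first claim.

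Under the uniform distribution, use a balanced algorithm of size $s=\lceil np\rceil\le np+1$. It succeeds with probability at least $p$. By Lemma~\ref{lem:identity} and $g'\le1$, its expected cost is at most
\[
n\,g\Bigl(\frac sn\Bigr)+\frac s{2n}\;\le\;n\,g(p)+1+\frac{np+1}{2n}\,.\qedhere
\]
\end{proof}

\subsection{Lower bounds for unordered search}

\begin{proposition}\label{prop:unLB}
$\D_{1-p}(\unord_{n,k})\ge n\,g(p)$ and $\R_{1-p}(\unord_{n,k})\ge np\,g(1)$.
\end{proposition}
\begin{proof}
By \eqref{eq:identity}, a deterministic algorithm with success probability $u$ under the uniform distribution has expected cost at least $n\,g(u)$. If $u\ge p$, this is at least $n\,g(p)$, which gives the first bound. For every $u$ it is at least $u\cdot n\,g(1)$, so Observation~\ref{obs} gives the second.
\end{proof}

\end{document}
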